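# Extremal Noisy-Loop Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast exact queries limit how large a probabilistic circuit a noisy-loop law can need. On the square grid with $d$ edges, Le (2026) showed that these laws admit efficient learning and $O(d^{3/2})$ queries, while nonnegative decomposable circuits need $\exp(\Theta(\sqrt d))$ nodes and have Kullback–Leibler (KL) error $\Theta(d/\log d)$ at polynomial size. We determine how much a different graph can add. We construct 4-regular graphs with the same learning and query guarantees on which circuits need $\exp(\Theta(\sqrt{d\log d}))$ nodes and have KL error $\Theta(d)$ at every polynomial size. Under the nonuniform exponential-time hypothesis, no graph with polynomial-time exact queries does better. At query cost $T$, the worst circuit size is $\exp(\Theta(\sqrt{d\log T}))$. Below that size, the worst KL error with $M$ nodes and leaf scope $\ell$ has order $d\min\{\log T/\log M,\sqrt{(\log T)/\ell}\}$. These orders are sharp once $d$ and $\max\{\log M,\ell\}$ exceed a fixed power of $\log T$. A complexity assumption cannot be avoided: the size bound can be beaten if and only if zero-field Ising models of genus $\gamma$ can be solved with $2^{o(\gamma)}$ times polynomially many operations.

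## 1 Introduction

Take $g$ square sheets of sensors and sew their sides together in the pattern of an expander. Away from the corners, the result looks like one flat grid. A balanced cut, however, must run across order $g$ sheets, and an exact query now takes $4^g$ Pfaffians. For logarithmic $g$ this price is small. We show that no other graph makes a better exchange.

In a noisy-loop law, each of the $d$ edges of a graph reports a noisy reading of the product of two hidden spins. Le (2026) compared three costs of these laws on the square grid: learning, exact queries and representation by circuits. His circuit bounds are tight for that grid. His lower-bound method applies to every graph, but his query algorithm needs planarity. This leaves open how far the three costs can be separated within the family.

The table gives the answer. Its last column is attained without assumptions (Theorems 4 and 6), and it cannot be exceeded under the exponential-time hypothesis (Theorem 5).

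| Order of growth | Square grid (Le, 2026) | Maximum over graphs with polynomial queries |
|---|---|---|
| Logarithm of circuit size at fixed total variation | $\sqrt d$ | $\sqrt{d\log d}$ |
| KL error at polynomial size, singleton leaves | $d/\log d$ | $d$ |
| KL error at polynomial size, $(\log d)^C\le\ell\le cd$ | $d/\sqrt\ell$ | $d\sqrt{(\log d)/\ell}$ |

The second row is a qualitative change. On the grid, polynomial-size circuits have vanishing loss per coordinate. On our graphs they improve on independence by only a constant factor.

The upper bounds come from a statement about inference. If the zero-field Ising model on an $n$-vertex graph can be solved in polynomial time, then, under the same hypothesis, the graph has treewidth $O(\sqrt{n\log n})$ (Proposition 16). This order is attained.

*Related work.* The model and its general circuit lower bounds are due to Le (2026). Sums of Pfaffians on surfaces are due to Galluccio and Loebl (1999) and Tesler (2000). Gilbert et al. (1984) built graphs of genus $g$ whose separators have size $\Omega(\sqrt{gn})$, and our graphs follow their idea. Outside the noisy-loop family, spanning-tree polynomials can need $2^{\Omega(d)}$ monotone gates for exact representation (Chattopadhyay et al., 2022).

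Chandrasekaran et al. (2008) study the hardness of inference on arbitrary graph sequences, and we borrow their use of a hard-wired minor. Their argument needs external fields. Without fields, large treewidth alone does not imply hardness, as the grid shows. Thilikos and Wiederrecht (2024) classify minor-closed classes for the related problem of counting perfect matchings. We need bounds for single graphs, with an excluded minor that grows with $d$.

Lin (2026) and Conroy et al. (2026) proved that $K_h$-minor-free graphs have separators of size $O(h\sqrt n)$. Since $K_h$ has query cost only $2^{O(h)}$, this gives circuits of size $\exp(O(\sqrt d\log d))$ in our setting. The sharp exponent needs a bound in terms of the genus of the excluded minor (Theorem 14). We derive it from the polynomial structure theorem of Gorsky et al. (2025a). Kawarabayashi and Reed (2010) used the structure theorem for separators earlier. Gorsky et al. (2025b) bound treewidth linearly in the genus and in the side of an excluded grid.

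## 2 Noisy-Loop Laws and the Limits of Their Three Costs

*Notation.* We write $\mathrm{TV}$ for total variation, $\mathrm{Aff}(p,q)=\int\sqrt{pq}\ge1-\mathrm{TV}(p,q)$ for affinity, and $[x]_+=\max\{x,0\}$. Graphs are finite and simple, $|H|$ counts vertices, $\mathrm{tw}$ is treewidth, and genus means orientable genus. Positive constants $c,C$ may change between statements and depend only on parameters declared fixed.

*The model.* Let $G=(V,E)$ have $d$ edges and no isolated vertices. Draw independent uniform spins $S_v\in\{\pm1\}$ and put $B_{vw}=S_vS_w$. Fix $a<1$, and give each edge a channel $h_e:[0,1]\to[-a,a]$ with $\int h_e=0$. The noisy-loop density is $p_h(u)=L_G((h_e(u_e))_{e\in E})$, where

$$L_G(t)=\mathbb E\prod_{e\in E}(1+t_eB_e)=\sum_{F\text{ even}}\ \prod_{e\in F}t_e. \tag{1}$$

An edge set is even if every vertex has even degree in it. The polynomial $L_G$ is a normalized zero-field Ising partition function, and it is positive on $(-1,1)^E$.

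Put $\phi(u)=\operatorname{sign}(2u-1)$ and $\eta_e=\int\phi h_e$. Fix $R,\kappa>0$, and let $\mathcal P(G)$ consist of the laws with $R$-Lipschitz channels and all $\eta_e\ge\kappa$. We assume this class is nonempty.

**Definition 1 (Circuits).** A circuit is a directed acyclic graph whose root computes a density on $[0,1]^E$. Its leaves are nonnegative functions of their scopes. Its products are binary, with disjoint child scopes. Its sums have nonnegative weights and equal child scopes. The class $\mathcal C_{M,\ell}$ consists of circuits with at most $M$ nodes and at most $\ell$ coordinates per leaf.

The likelihood of point, interval or missing evidence is a known factor times $L_G(t)$, where $t_e$ is a value or an average of $h_e$. As in Le (2026), these local quantities are the input to a query. For a law in $\mathcal P(G)$, each $h_e$ is continuous and has means $-\eta_e$ and $\eta_e$ on the two halves of $[0,1]$. Point evidence alone therefore reaches every $t\in[-\kappa,\kappa]^E$.

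**Definition 2 (Query cost).** The *arithmetic query cost* of $G$ is the least depth of a computation tree that returns $L_G(t)$ on $[-\kappa,\kappa]^E$. Its steps are field operations, roots of positive numbers and sign tests, and real constants are free. The *bit query cost* is the least size of a Boolean circuit that maps $j\in\{0,\dots,d\}^E$ to the integer $Q^dL_G(j/Q)$, where $Q=\lceil d/\kappa\rceil$.

Both costs allow unlimited preprocessing of the graph. Each has a matching form of the exponential-time hypothesis.

**Hypothesis 3 (Exponential time).** There is a fixed $c_*>0$ such that, for all large $m$:

- *Bit form.* Boolean circuits that compute the maximum cut size of $m$-edge graphs have size at least $2^{c_*m}$.
- *Arithmetic form.* For some $m$-edge graph $J$, straight-line programs for $L_J$ have length at least $2^{c_*m}$.

The bit form follows from the nonuniform exponential-time hypothesis for 3-SAT, taken at all large input lengths, by sparsification and linear-size reductions (Impagliazzo et al., 2001).

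### 2.1 Three Costs on a Better Graph

**Theorem 4 (Three costs on sewn grids).** Fix $0<\alpha<1$. For every large $d_0$ there is a 4-regular graph $G$ with $d_0/2\le d\le d_0$ edges on which every $p_h\in\mathcal P(G)$ has the following costs.

1. *Learning.* A polynomial-time estimator has KL risk $O(dN^{-2/3})$ in both directions from $N$ independent vectors.
2. *Queries.* Every evidence query takes $O(d^{3/2})$ field operations and sign tests. The bit query cost is polynomial.
3. *Representation.* For fixed $0<\delta<1$, the least size of a circuit within TV distance $\delta$, with leaf scopes at most $\alpha d$, is $\exp(\Theta(\sqrt{d\log d}))$.
4. *Average error.* For every fixed $r>1$, the least KL divergence over $\mathcal C_{d^r,\,r\log d}$ is $\Theta(d)$ in either direction.

The graph and the query algorithm do not depend on $r$.

### 2.2 The Limit over All Graphs

**Theorem 5 (Fast queries give small circuits).** Assume either form of Hypothesis 3. Let $G$ have $d\ge9$ edges and corresponding query cost at most $T$, where $T\ge d$. Put $\tau=\log T$. Every noisy-loop law $p_h$ on $G$ satisfies the following.

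1. If $d\ge\tau^C$, then $p_h$ has an exact circuit with singleton leaves and at most $\exp(C\sqrt{d\tau})$ nodes.
2. If $M\ge d^2$ and $\max\{\log M,\ell\}\ge\tau^C$, then
$$\inf_{q\in\mathcal C_{M,\ell}}\mathrm{KL}(p_h\Vert q)\le Cd\min\Big\{\frac{\tau}{\log M},\sqrt{\frac\tau\ell}\Big\}. \tag{2}$$

Without the conditions involving $\tau^C$, both bounds hold with $\tau\log\tau$ in place of $\tau$. At fixed maximum degree, item 2 also holds for reverse KL.

For polynomial $T$, item 1 matches Theorem 4. The next result matches the dependence on all three budgets.

**Theorem 6 (The limit is attained).** Let $d_0$ be large, $d_0^2\le T\le e^{cd_0}$ and $\tau=\log T$. Each statement below holds on some 4-regular graph $G$ with $d_0/2\le d\le d_0$, arithmetic query cost at most $T$ and bit query cost $T^{O(1)}$, for every $p_h\in\mathcal P(G)$.

1. Every $q\in\mathcal C_{M,2d/3}$ with $\mathrm{TV}(p_h,q)\le1/2$ has $\log M\ge c\sqrt{d\tau}$.
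2. For prescribed $2\le M\le\exp(c\sqrt{d_0\tau})$ and $1\le\ell\le cd_0$, every $q\in\mathcal C_{M,\ell}$ has both KL divergences at least $cd\min\{1,\tau/\log M,\sqrt{\tau/\ell}\}$.

The size limit is equivalent to a lower bound for Ising models on surfaces.

**Theorem 7 (An unconditional equivalence).** The following statements are equivalent.

1. For all large $d_0$ there are graphs with at most $d_0$ edges and arithmetic query cost $d_0^{O(1)}$, carrying laws in $\mathcal P(G)$ that need $\exp(\omega(\sqrt{d_0\log d_0}))$ nodes at TV distance $1/2$ with singleton leaves.
2. For some $f(\gamma)=o(\gamma)$, every graph $H$ of genus $\gamma$ has a straight-line program for $L_H$ of length $2^{f(\gamma)}|H|^{O(1)}$.

## 3 Sewn Grids

### 3.1 Tools Valid on Every Graph

For $0<\zeta\le1/3$, consider the two-colorings of $E$ that use each color at least $\zeta d$ times. A 4-cycle is *mixed* if it contains both colors. Let $k_\zeta(G)$ be the largest $k$ such that every such coloring has $k$ vertex-disjoint mixed 4-cycles.

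We quote four results of Le (2026): his witness barrier, his lemma on adding block costs, his edgewise coupling bound and his cycle identities.

**Proposition 8 (Le, 2026).** Let $p_h\in\mathcal P(G)$ and $q\in\mathcal C_{M,\ell}$.

1. If $\ell\le(1-\zeta)d$, then $\log M\ge\kappa^8k_\zeta(G)/4+2\log\mathrm{Aff}(p_h,q)$.
2. If $G_1,G_2,\dots$ are distinct components of $G$ and $\ell\le\frac23|E(G_i)|$ for each $i$, then both KL divergences are at least $\sum_i[\kappa^8k_{1/3}(G_i)/4-\log M]_+$.
3. Any centered channels $f,f'$ bounded by $a$ satisfy $\mathrm{KL}(p_f\Vert p_{f'})\le\sum_e\|f_e-f'_e\|_2^2/\{2(1-a^2)\}$.
4. Put $\phi_F=\prod_{e\in F}\phi(U_e)$ for $U\sim p_h$. Even sets have $\theta_F:=\mathbb E\phi_F=\prod_{e\in F}\eta_e$. For a cycle $F\ni e$, we have $\mathbb E[\phi_{F\setminus e}\mid U_e=u]=\theta_Fh_e(u)/\eta_e$.

### 3.2 The Construction and Its Costs

There is an absolute $c_0\in(0,1]$ with the following property. For every $g$, there are permutations $\pi_1,\pi_2$ of $\{1,\dots,g\}$ such that each set $I$ with $|I|\le g/2$ contains exactly one end of at least $c_0|I|$ of the $2g$ pairs $(i,\pi_j(i))$. Random permutations work for large $g$ (Friedman, 2008), and cyclic ones work for bounded $g$.

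For $b\ge5$, take $g$ copies of the $b\times b$ vertex grid, called *tiles*. Join the right end of each row of tile $i$ to the left end of the same row of tile $\pi_1(i)$. Join the top of each column of tile $i$ to the bottom of the same column of tile $\pi_2(i)$. Each of these $2g$ bundles of $b$ edges is a *seam*.

The resulting *sewn grid* $X_{g,b}$ is 4-regular and has $2gb^2$ edges. Its *squares* are the unit faces of the tiles and the 4-cycles between consecutive edges of a seam. Its genus is at most $2g$, because one handle can carry a whole seam.

**Lemma 9 (Mixed squares).** For fixed $\zeta$ there are $c,b_0>0$ such that $k_\zeta(X_{g,b})\ge cgb$ for all $g\ge1$ and $b\ge b_0$.

A tile with few mixed squares is nearly monochromatic. Expansion then forces many seams between tiles of different colors (Appendix A.1).

**Proposition 10 (Exact queries).** For weights in $(-1,1)$, the value $L_{X_{g,b}}(t)$ can be computed with $O(gb^3+4^g(gb)^{2.91})$ field operations and sign tests. The bit query cost is $4^g(gb)^{O(1)}$.

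The $4^g$ Pfaffians differ only on the seams, so the tile interiors are eliminated once. Fast matrix multiplication on what remains absorbs the factor $4^g$ when $g$ is a small multiple of $\log d$ (Appendix A.2).

## 4 The Structure Forced by Fast Queries

### 4.1 Hard Minors

A *model* of a graph $J$ in $G$ consists of disjoint trees, one for each vertex of $J$, and an edge between the corresponding trees for each edge of $J$. If a model exists, $J$ is a minor of $G$.

**Lemma 11 (Queries pass to minors).** Let $T\ge d$. If $G$ has arithmetic query cost at most $T$, then every minor $J$ has a straight-line program for $L_J$ of length $O(d^2T)$. If $G$ has bit query cost at most $T$, then one Boolean circuit of size $T^{O(1)}$ maps any model in $G$ of any graph $J$ to the maximum cut size of $J$.

**Lemma 12 (One graph for all instances).** There is a graph $H_m$ with $O(m^3)$ vertices and genus at most $m$ that contains a model of every $m$-edge graph without isolated vertices. The model can be found in polynomial time.

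Minor-universal graphs on surfaces are known in more general form (Gavoille and Hilaire, 2023). Appendix B.2 gives a short explicit construction. The two lemmas show that a graph of query cost $T$ excludes $H_m$ for some $m=O(\log T)$.

### 4.2 Treewidth and the Genus of an Excluded Minor

The genus of $H_m$ is much smaller than its number of vertices. In the next bound, only the genus enters the leading term.

**Theorem 13 (Genus controls treewidth).** There is an absolute integer $c_1$ with the following property. Let $H$ have at least two vertices and genus at most $\gamma$, where $\gamma\ge1$. Every $n$-vertex graph $G$ with no $H$ minor satisfies
$$\mathrm{tw}(G)+1\le8\sqrt{\gamma n}+|H|^{c_1}.$$

For small subgraphs the second term dominates. There we use the bounded-degree form of an argument of Plotkin et al. (1994); see also Krivelevich (2019).

**Lemma 14 (A sparse minor or a separator).** Let $J$ have $k$ vertices and maximum degree at most three, and let $G$ have $n$ vertices. A polynomial-time algorithm finds either a model of $J$ in $G$, or $O(\sqrt{kn\log(2n)})$ vertices whose deletion leaves components of size at most $2n/3$.

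**Proposition 15 (From treewidth to circuits).** Let $p_h$ be a noisy-loop law on $G$.

1. It has an exact circuit with singleton leaves and at most $2d\,4^{\mathrm{tw}(G)+1}$ nodes.
2. Let $s\ge1$ be an integer. Suppose that, for every $s'\ge s$, subgraphs with at most $s'$ edges have $\mathrm{tw}+1\le\sqrt{\lambda s'}$. Then some $q$ with $\mathrm{KL}(p_h\Vert q)\le4d\sqrt{\lambda/s}$ lies in both $\mathcal C_{2d,s}$ and $\mathcal C_{M,1}$, where $M=3d\,4^{\sqrt{\lambda s}}$.

Theorem 5 follows by inserting the next bound into Proposition 15.

**Proposition 16 (Treewidth of tractable graphs).** Under the assumptions of Theorem 5, every subgraph of $G$ with at most $n$ vertices has $\mathrm{tw}+1\le C\sqrt{\tau n\log\tau}$. For a constant $C_1$ and all $n\ge\tau^{C_1}$, the bound improves to $C\sqrt{\tau n}$.

## 5 Discussion

The square grid is within a factor $\sqrt{\log d}$ of the best exponent for circuit size. Its vanishing loss per coordinate, however, does not extend to all graphs with equally fast queries.

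The limit depends on exactness. For fixed large $b$ and $g\asymp d$, Lemma 9 gives circuit size $\exp(\Omega(d))$. If also $a<1/3$, queries on this graph can be approximated to any relative error in polynomial time (Zhang et al., 2011).

Three gaps remain. Outside the ranges stated in Theorem 5, our bounds differ by a factor of at most $O(\log\log T)$. We prove the reverse-KL upper bound only at fixed degree. Finally, the constants are large, so the results are purely asymptotic.

## Appendix A. Proofs for Sewn Grids

### A.1 Proof of Lemma 9

Put $\epsilon=\zeta/8$, $\epsilon'=c_0\zeta/16$ and $b_0=\lceil1/\epsilon\rceil$. Call a tile *bad* if at least $\epsilon b$ of its unit faces are mixed, and *good* otherwise. If more than $\epsilon'g$ tiles are bad, there are at least $\epsilon\epsilon'gb$ mixed squares. Suppose instead that at most $\epsilon'g$ are bad.

Call a row or column of faces *clean* if it has no mixed square. A good tile has at least $b-1-\epsilon b\ge(1-2\epsilon)b$ clean rows, and the same bound holds for columns. Adjacent unmixed squares have the same color, and every clean row crosses every clean column. All of them therefore share one color, which we assign to the tile.

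Each clean row contains $b$ vertical edges, and each clean column contains $b$ horizontal edges. Thus at least $(1-2\epsilon)2b^2$ edges of a good tile have its color. Either color covers at most a fraction $1-\zeta$ of all edges, so its good tiles form at most a fraction $1-\zeta+2\epsilon$ of all tiles. The good tiles of the other color then form a fraction at least $3\zeta/4-\epsilon'\ge\zeta/2$.

Apply expansion to the smaller color class. At least $c_0\zeta g/2$ seams leave it, and at most $4\epsilon'g=c_0\zeta g/4$ seams touch a bad tile. Hence at least $c_0\zeta g/4$ seams join good tiles of different colors. On each such seam, at least $b-1-2\epsilon b\ge b/2$ squares continue a clean row or column on both sides. These squares are mixed.

In both cases there are $\Omega(gb)$ mixed squares. A vertex lies in at most four squares, so a square meets at most twelve others. A greedy choice keeps at least one thirteenth of them, pairwise vertex-disjoint. ∎

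### A.2 Proof of Proposition 10

We use the following theorem of Tesler (2000). A graph drawn in the plane in general position has an orientation whose weighted skew adjacency matrix $A$ satisfies
$$\operatorname{Pf}A=\pm\sum_{\mathcal M}(-1)^{\operatorname{cr}(\mathcal M)}w(\mathcal M).$$
The sum is over perfect matchings, $w(\mathcal M)$ is the product of edge weights, and $\operatorname{cr}(\mathcal M)$ counts crossings between edges of $\mathcal M$. The overall sign does not depend on the weights.

*A sum of Pfaffians.* Draw the tiles as disjoint upright squares. Draw each seam as a narrow band of parallel curves that avoids the tiles and does not cross itself. A band leaves a right side heading east and enters a left side heading east, so it preserves the order of rows. The same holds for columns. Where two bands cross, each edge of one crosses each edge of the other once.

Replace every vertex by a $K_4$ on its four edge ends. Give the new edges weight one, and draw them so that only the two diagonals cross. The original edges in a perfect matching form an even set $F$. At a vertex of $F$-degree $4$, $2$ or $0$, the signed number of ways to complete the matching is $1$, $1$ or $1+1-1$. Hence
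$$\operatorname{Pf}A(t)=\pm\sum_{F\text{ even}}(-1)^{\operatorname{cr}(F)}\prod_{e\in F}t_e. \tag{3}$$

Let $x\in\{0,1\}^{2g}$ list the parities of $F$ on the seams. Two crossing bands contribute the product of their edge counts to $\operatorname{cr}(F)$. So $(-1)^{\operatorname{cr}(F)}$ is a function $\chi(x)$, which we expand as $\sum_y\hat\chi(y)(-1)^{x\cdot y}$. Let $t^y$ negate the weights on the seams selected by $y$. Since $\chi^2=1$,
$$L_{X_{g,b}}(t)=\pm\sum_{y\in\{0,1\}^{2g}}\hat\chi(y)\operatorname{Pf}A(t^y). \tag{4}$$
The coefficients lie in $4^{-g}\mathbb Z$ and depend only on the drawing. Pfaffians of rational matrices take polynomial time, which proves the bit bound.

*Eliminating the interiors.* Let $W$ be any set of vertices interior to the tiles. Set all weights outside the induced graph on $W$ to zero. Then $A$ becomes block diagonal, and one block is its principal submatrix on the edge ends at $W$. The remaining original edges do not cross, so (3) is nonzero by (1). That principal submatrix is therefore invertible.

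We may thus eliminate interior vertices in any order, using invertible $4\times4$ pivots. Each step factors the Pfaffian into that of the pivot and that of the Schur complement. Nested dissection, with the tile boundary ordered last, costs $O(b^3)$ per tile (George, 1973). No seam weight enters these updates, so one elimination serves all terms of (4).

*The remaining Pfaffians.* Each has order $\nu\le16gb$. A step of skew elimination finds a nonzero entry in the first remaining row and makes a rank-two update. If the row vanishes, so does the Pfaffian.

Postpone the updates in batches of $\lceil\sqrt\nu\rceil$. Recomputing the two pivot rows costs $O(\nu^{3/2})$ per step. Applying a batch takes $O(\nu)$ products of matrices of order $O(\sqrt\nu)$, and there are $O(\sqrt\nu)$ batches. With the algorithm of Strassen (1969), the total is
$$O\big(\nu^{5/2}+\nu^{(3+\log_27)/2}\big)=O(\nu^{2.91}).\qquad∎$$

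### A.3 Proof of Theorem 4

Put $\zeta=\min\{1/3,1-\alpha\}$, $g=\lfloor(\log_2d_0)/50\rfloor$ and $b_*=\lfloor\sqrt{d_0/(3g)}\rfloor$. Let $G$ be the disjoint union of one copy of $X_{g,b_*}$ and, for each $j\ge3$,
$$\Big\lfloor\frac{\zeta d_02^{-j}}{2g4^j}\Big\rfloor\quad\text{copies of }X_{g,2^j}.$$
The large component has between $d_0/2$ and $2d_0/3$ edges. The others together have at most $\zeta d_0/4\le\zeta d/2$ edges, and their tiles have side at most $b_*$.

*Learning.* This is a histogram version of Le's estimator. Every edge other than the first and last of a seam lies in two squares $F,F'$, which share only that edge. Proposition 8(4) gives
$$\eta_e^2=\theta_F\theta_{F'}/\theta_{F\triangle F'}.$$
An end edge of a seam lies in a square $F$ whose other three edges are of the first kind, and then $\eta_e=\theta_F/\prod_{f\in F\setminus e}\eta_f$.

For each $e$, choose a square $F\ni e$. The scale $\sigma_e=\eta_e/\theta_F$ is a product of bounded powers of $O(1)$ moments in $[\kappa^6,1]$. Substitute empirical moments clipped to that interval. The resulting $\hat\sigma_e$ is bounded and has mean squared error $O(1/N)$.

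The regression $r_e(u)=\mathbb E[\phi_{F\setminus e}\mid U_e=u]$ is $R$-Lipschitz and bounded by one, and $h_e=\sigma_er_e$. Divide $[0,1]$ into $K=\lceil N^{1/3}\rceil$ equal bins. On a bin $I$, let $\hat r_e$ be the sample mean of $K\phi_{F\setminus e}\mathbf 1\{U_e\in I\}$. Since $U_e$ is uniform,
$$\mathbb E\|\hat r_e-r_e\|_2^2\le K/N+R^2/K^2.$$
The identity $\hat\sigma_e\hat r_e-h_e=\hat\sigma_e(\hat r_e-r_e)+(\hat\sigma_e-\sigma_e)r_e$ gives mean squared error $O(N^{-2/3})$.

Project $\hat\sigma_e\hat r_e$ in $L^2$ onto the convex set of centered functions bounded by $a$. This amounts to a shift followed by clipping, and it does not increase the error. Proposition 8(3) sums the errors over the edges.

*Queries.* The polynomial $L_G$ is a product over components. Summing Proposition 10 gives cost $O(d^{3/2}+4^g(gd)^{1.455})$. This is $O(d^{3/2})$, because $4^g\le d_0^{0.04}$.

*Representation.* A coloring with at least $\zeta d$ edges of each color has at least $\zeta d/2$ of each in the large component. Lemma 9 gives $k_\zeta(G)\ge cgb_*$. Proposition 8(1) then gives
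$$\log M\ge c\kappa^8gb_*/4+2\log(1-\delta),\qquad gb_*\asymp\sqrt{d\log d}.$$
Deleting the tile boundaries from any component removes at most $4gb_*$ vertices and leaves grids of side at most $b_*$. So $\mathrm{tw}(G)\le5gb_*$, and Proposition 15(1) gives the matching upper bound.

*Average error.* Given $r$, Lemma 9 lets us fix $j$ so that, for all large $d$,
$$\kappa^8k_{1/3}(X_{g,2^j})/4\ge2r\log d\quad\text{and}\quad g4^j\ge r\log d.$$
The graph contains $\Theta(d/\log d)$ copies of $X_{g,2^j}$. By Proposition 8(2), each contributes at least $r\log d$ to either divergence. For the upper bound, the uniform law has a circuit with $2d-1$ nodes and has error $O(d)$ by Proposition 8(3). ∎

### A.4 Proof of Theorem 6

Put $g=\lfloor(\log_2T)/100\rfloor\asymp\tau$. For $b\ge b_0$ with $2gb^2\le d_0$, take $\lfloor d_0/(2gb^2)\rfloor$ copies of $X_{g,b}$. Then $d_0/2\le d\le d_0$. Since $d\le\sqrt T$, the arithmetic query cost is $O(d^{3/2}+4^g(gd)^{1.455})\le T$, and the bit query cost is $T^{O(1)}$.

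Choose $c_2>0$ with $\kappa^8k_{1/3}(X_{g,b})/4\ge c_2gb$. For item 1, take $b=\lfloor\sqrt{d_0/(2g)}\rfloor$. This gives a single copy, and Proposition 8(1) applies.

For item 2, take
$$b=\max\Big\{b_0,\ \Big\lceil\frac{2\log M}{c_2g}\Big\rceil,\ \Big\lceil\sqrt{\ell/g}\Big\rceil\Big\}.$$
The bounds on $T,M,\ell$ give $2gb^2\le d_0$ when $c$ is small. By Proposition 8(2), both divergences are at least
$$\frac d{2gb^2}\cdot\frac{c_2gb}2=\frac{c_2d}{4b},$$
which has the stated order. ∎

## Appendix B. Minor and Treewidth Proofs

### B.1 Proof of Lemma 11

Given a model of $J$, set $t_e=1$ on its trees, $t_e=w_f$ on the edge representing $f\in E(J)$, and $t_e=0$ elsewhere. Suppose the trees have $k$ edges in total. Their factors in (1) multiply to $2^k$ times the indicator that the spins are constant on each tree, an event of probability $2^{-k}$. Hence
$$L_G(t)=L_J(w). \tag{5}$$
It remains to reach weights outside $[-\kappa,\kappa]$.

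*Arithmetic cost.* Follow the computation tree while shrinking an open ball of inputs. Each tested quantity is real analytic on the current ball. It either vanishes identically or has a constant nonzero sign on a smaller ball. We obtain one path that is followed throughout a ball, with center $t^0$.

As in Strassen (1973), run this path on $t^0+z(t-t^0)$, using power series modulo $z^{d+1}$. The constant terms are fixed real numbers, nonzero for divisors and positive for radicands. Each step therefore takes $O(d^2)$ additions and multiplications. For a root $y=x^{1/k}$, use the recurrence given by $kxy'=x'y$.

The output is $L_G(t^0+z(t-t^0))$, which has degree at most $d$ in $z$. Setting $z=1$ gives $L_G(t)$ for all real $t$. Now apply (5).

*Bit cost.* Give weight $x$ to the tree edges and $y$ to the representing edges. The resulting polynomial $P(x,y)$ has degree at most $d$ in each variable. Interpolate it from the $(d+1)^2$ queries with $x,y\in\{0,1/Q,\dots,d/Q\}$.

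Let $J$ have $m$ edges, and let $\operatorname{cut}(S)$ count those whose spins disagree. By (1) and (5),
$$P(1,y)=\mathbb E\big[(1+y)^{m-\operatorname{cut}(S)}(1-y)^{\operatorname{cut}(S)}\big].$$
Every term has a positive leading coefficient at $y=-1$. The order of vanishing there is thus $m$ minus the maximum cut size. All steps between queries take polynomial time. ∎

### B.2 Proof of Lemma 12

Take the integer points $(x,y)$ with $x+y$ even, $4m\le x\le8m^2$ and $|y|\le4m$. Join $(x,y)$ to $(x+1,y\pm1)$. This graph is planar. Put $z_i=(4mi,0)$ for $1\le i\le2m$, and add the $m$ edges $z_{2j-1}z_{2j}$ to form $H_m$. One handle per added edge gives genus at most $m$.

Let $J$ have vertices in $\{1,\dots,2m\}$, and write its $j$th edge as $\{v_{2j-1},v_{2j}\}$. Choose a walk $y(x)$ in $[1,4m]$ with steps $\pm1$ and $y(4mi)=2v_i$. It exists because consecutive targets differ by an even number less than $4m$.

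For a vertex $v$ of $J$, take the path with points $(x,2v-y(x))$. These paths are disjoint translates of one another, and the path of $v_i$ contains $z_i$. With the added edges, they form a model of $J$. ∎

### B.3 Proof of Theorem 13

*Two cited results.* A graph is *$k$-near embeddable* in a surface if deleting at most $k$ vertices leaves a union $G_0\cup G_1\cup\dots\cup G_j$, with $j\le k$, of the following form.

- The graph $G_0$ is embedded in the surface, and the *vortices* $G_1,\dots,G_j$ are disjoint outside $G_0$.
- Each set $\Omega_i=V(G_i)\cap V(G_0)$ lies on the boundary of a disc. The interiors of these discs avoid each other and $G_0$.
- Each $G_i$ has a path decomposition $(Y_{i,x})_{x\in\Omega_i}$, ordered around its disc, with $x\in Y_{i,x}$ and $|Y_{i,x}|\le k$.

Gorsky et al. (2025a, Theorem 1.1) prove that, for nonplanar $H$, every $H$-minor-free graph is built by clique-sums from graphs that are $k$-near embeddable in surfaces in which $H$ does not embed. Here $k=|H|^{O(1)}$.

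A *layering* is an ordered partition of the vertices in which each edge lies within one layer or joins consecutive layers. Dujmović et al. (2017, Theorem 12) prove that a graph of Euler genus $e$ has a layering and a tree decomposition whose bags contain at most $2e+3$ vertices of each layer. We adapt the layer-deletion argument of their Lemma 10, which they credit to Norin, so that the vortices cost only an additive term.

*Reduction.* If $H$ is planar, add a disjoint $K_5$ to it. We may then assume that $H$ has genus exactly $\gamma$, where $1\le\gamma\le|H|^2$. It embeds in every surface with at least $\gamma$ handles or at least $2\gamma+1$ crosscaps. The surfaces in the structure theorem therefore have Euler genus at most $2\gamma$.

Each summand has at most $n$ vertices, and a clique-sum has treewidth at most the maximum over its summands. It suffices to treat one summand.

*Deleting layers.* Inside each disc, join consecutive vertices of $\Omega_i$ into a path, and add a new vertex adjacent to all of $\Omega_i$. The enlarged $G_0$ embeds in the same surface. Take a layering and a tree decomposition of it with at most $\lambda=4\gamma+3$ vertices per layer in each bag. Each $\Omega_i$ has a common neighbor, so it lies in three consecutive layers. Now discard the new vertices and keep the paths.

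Put $\rho=\max\{6k,\lceil\sqrt{n/\lambda}\rceil\}$, and group the layers by their index modulo $\rho$. At most $3k\le\rho/2$ groups meet some $\Omega_i$. Among the other groups, one contains at most $2n/\rho$ vertices. Delete its vertex set $Z$.

The remaining layers form runs of fewer than $\rho$ consecutive layers, with no edges between runs. Each $\Omega_i$ is a path that avoids $Z$, so it lies in one run. Restricting the tree decomposition to a run gives bags of size at most $\lambda\rho$.

*Restoring the vortices.* Add $Y_{i,x}$ to every bag that contained $x\in\Omega_i$. A vertex of $G_i$ belongs to $Y_{i,x}$ for an interval of indices $x$, and this interval includes the vertex itself if it lies in $\Omega_i$. The interval is a path, so the bags that met it form a subtree. The result is therefore a tree decomposition of the run together with its vortices.

A bag contained at most $3\lambda$ vertices of each $\Omega_i$, so it gains at most $3\lambda k^2$ vertices. Join the trees of the runs, and add $Z$ and the at most $k$ initially deleted vertices to every bag. Each bag now has size at most
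$$\lambda\rho+\frac{2n}\rho+3\lambda k^2+k\le3\sqrt{\lambda n}+10\lambda k^2.$$
Finally, $\lambda\le7\gamma$, $3\sqrt7<8$ and $10\lambda k^2=|H|^{O(1)}$. ∎

### B.4 Proof of Lemma 14

Put $s=\sqrt{n/(k\log(2n))}$. If $s<1$, delete all vertices. Otherwise maintain a partition of $V(G)$ into an active set $W$, a discarded set $D$, a set $Z$, and the trees of a model of an induced subgraph of $J$. No edge will join $D$ to $W$. Start with $W=V(G)$.

While $|W|>2n/3$ and the model is incomplete, proceed as follows.

1. If a tree has no neighbor in $W$, move it to $D$ and begin the next round.
2. Otherwise choose a vertex $v$ of $J$ that has no tree. For each neighbor of $v$ that has a tree, mark a vertex of $W$ adjacent to that tree. If there is no such neighbor, mark any vertex of $W$. Grow balls in $G[W]$ around the at most three marked vertices.
3. If some ball $X$ with $|X|\le|W|/2$ has at most $|X|/s$ neighbors in $W\setminus X$, move $X$ to $D$ and those neighbors to $Z$.
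4. Otherwise each ball grows by a factor $1+1/s$ until it exceeds $|W|/2$. Any two balls then meet at radius $O(s\log(2n))$. Remove from $W$ a tree of that size through the marked vertices, and assign it to $v$.

Every round shrinks $W$ or enlarges $D$, so there are at most $2n$ rounds. Suppose the process ends without a full model. If $W$ had size $w>2n/3$ before the last round, then at the end $|D|\le n-w+w/2\le2n/3$, and also $|W|\le2n/3$.

The set $Z$ and the trees separate $D$ from $W$. Their total size is at most $n/s+O(ks\log(2n))$, as required. ∎

### B.5 Proof of Proposition 16

Put $m=\lceil K\tau\rceil$ for a large constant $K$. Suppose that $H_m$ is a minor of $G$, so that $m\le d$. In the arithmetic case, Lemmas 11 and 12 give programs of length $T^{O(1)}$ for all $m$-edge graphs. In the bit case, hard-wire one model of $H_m$ in $G$ and compose it with the model from Lemma 12. This gives a circuit of size $T^{O(1)}$ for maximum cut.

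The exponents do not depend on $K$. For large $K$, either conclusion contradicts Hypothesis 3. Hence every subgraph of $G$ excludes $H_m$, and Theorem 13 gives
$$\mathrm{tw}+1\le8\sqrt{mn}+m^{O(1)}.$$
This proves the bound for $n\ge\tau^{C_1}$.

For smaller $n$, replace each vertex of an $m$-edge graph $J$ by a path with one vertex per incident edge. The resulting graph $J'$ has $2m$ vertices and maximum degree at most three, and it contracts to $J$.

Fix a subgraph of $G$ with $n'$ vertices. If Lemma 14 found a model of every $J'$ in it, the same contradiction would follow. So this subgraph has a separator of size $O(\sqrt{mn'\log(2n')})$. Recursing on the components, whose sizes shrink by a factor $2/3$, gives $\mathrm{tw}+1=O(\sqrt{mn\log(2n)})$. For $n<\tau^{C_1}$, we have $\log(2n)=O(\log\tau)$. ∎

## Appendix C. Circuit Upper Bounds

### C.1 Proof of Proposition 15

For an edge set $P$, let $\partial P$ be the set of vertices incident to both $P$ and its complement. Branchwidth is at most treewidth plus one (Robertson and Seymour, 1991). Thus $E$ can be split recursively in two, down to single edges, so that every part has $|\partial P|\le\mathrm{tw}(G)+1$.

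*Exact circuits.* We use standard variable elimination. For each part $P$ and each $\sigma\in\{\pm1\}^{\partial P}$, create a node for
$$f_{P,\sigma}(u_P)=\mathbb E\Big[\prod_{e\in P}\{1+B_eh_e(u_e)\}\ \Big|\ S_{\partial P}=\sigma\Big].$$
For a single edge this is a leaf. If $P$ splits into $P'$ and $P''$, then $f_{P,\sigma}$ is the average of $f_{P',\sigma'}f_{P'',\sigma''}$ over the extensions of $\sigma$ to $\partial P'\cup\partial P''$. The root is $p_h$. With $w=\mathrm{tw}(G)+1$, the number of nodes is at most $2d\,2^w+d\,4^w\le2d\,4^w$.

*Approximate circuits.* Let $P$ be an edge set with $|P|>s$. In a recursive splitting of the subgraph $P$, follow the larger part until its size is at most $2|P|/3$. This divides $P$ into sets $P',P''$ of size at most $2|P|/3$ that share $k_P\le\sqrt{\lambda|P|}$ vertices. Starting from $E$, repeat this division until every piece has at most $s$ edges. Let $q$ be the product of the marginals of $p_h$ on the pieces.

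The product $p_{P'}p_{P''}$ of marginals is the expectation of a positive function of two independent spin configurations. They agree on the shared vertices with probability $2^{-k_P}$, and the conditional expectation on that event is $p_P$. Hence $p_P\le2^{k_P}p_{P'}p_{P''}$ pointwise.

Charge $\sqrt{\lambda/|P|}$ to each edge of each divided set $P$. The divided sets that contain a given edge have sizes above $s$, and these sizes shrink by a factor $2/3$ at every step. Therefore
$$\mathrm{KL}(p_h\Vert q)\le\log2\sum_Pk_P\le\frac{\log2}{1-\sqrt{2/3}}\;d\sqrt{\frac\lambda s}\le4d\sqrt{\frac\lambda s}. \tag{6}$$
One leaf per piece gives at most $2d$ nodes. One exact circuit per piece gives at most $3d\,4^{\sqrt{\lambda s}}$ nodes. ∎

### C.2 Proof of Theorem 5

Item 1 follows from Propositions 15(1) and 16, since $G$ has at most $2d$ vertices.

By Proposition 16, the assumption of Proposition 15(2) holds with $\lambda=O(\tau\log\tau)$ for all $s$, and with $\lambda=O(\tau)$ for $s\ge\tau^{C_1}$. Take
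$$s=\max\Big\{\ell,\ \Big\lfloor\frac{(\log M)^2}{36\lambda}\Big\rfloor\Big\}\ \ge\ \max\Big\{\ell,\ \frac{(\log M)^2}{72\lambda}\Big\}.$$
For large $C$, the condition $\max\{\log M,\ell\}\ge\tau^C$ gives $s\ge\tau^{C_1}$ and permits the smaller $\lambda$.

If $s=\ell$, then $q\in\mathcal C_{2d,\ell}\subseteq\mathcal C_{M,\ell}$. Otherwise $4^{\sqrt{\lambda s}}\le M^{1/4}$ and $3d\le M^{3/4}$, so $q\in\mathcal C_{M,1}$. In both cases (6) gives (2).

Now let the maximum degree be $\Delta$. Set to zero the channels on all edges incident to a vertex shared by two pieces. The resulting noisy-loop law factors over the pieces and has circuits of the same sizes. At most $\Delta\sum_Pk_P$ channels change, so Proposition 8(3) bounds both divergences by $O(\Delta d\sqrt{\lambda/s})$. ∎

### C.3 Proof of Theorem 7

Assume statement 2. Replacing $f$ by its running maximum, we may take it nondecreasing. Choose $g$ with $g/\log d_0\to\infty$ slowly enough that $f(2g)\le\log d_0$ and $g\le(\log d_0)^2$. Put $b=\lfloor\sqrt{d_0/(2g)}\rfloor$.

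The graph $X_{g,b}$ has genus at most $2g$, so its arithmetic query cost is polynomial. Lemma 9 and Proposition 8(1) give $\log M\ge c\sqrt{gd_0}$. This proves statement 1.

Assume statement 1. By Proposition 15(1), its graphs have treewidth at least $\psi(d_0)\sqrt{d_0\log d_0}$ for some nondecreasing $\psi\to\infty$. For $\gamma\ge1$, let $d_\gamma$ be the least index in the sequence with $\psi(d_\gamma)^2\log d_\gamma\ge200\gamma$. Then $\log d_\gamma=o(\gamma)$.

Given $H$ with at least two vertices and genus at most $\gamma$, take the graph $G$ with index $d_0=\max\{d_\gamma,|H|^{2c_1}\}$. It has at most $2d_0$ vertices, and
$$\mathrm{tw}(G)\ge\sqrt{200\gamma d_0}>8\sqrt{2\gamma d_0}+|H|^{c_1}.$$
By Theorem 13, $H$ is a minor of $G$. Lemma 11 gives a program for $L_H$ of length $d_0^{O(1)}\le2^{o(\gamma)}|H|^{O(1)}$. ∎
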